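# Low-rank optimization with affine constraints: when is there never a duality gap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frobenius-norm approximation of a real matrix by a matrix of prescribed rank in a given affine subspace is considered. Grussler, Rantzer and Giselsson relax this problem through the convex envelope of the cost and the rank constraint, and they give a test that tells afterwards whether the relaxation was tight. This leaves open which constraints make it tight for all data.

We answer this question for every affine subspace that contains a matrix of rank at least three. The duality gap vanishes for all data and all target ranks in exactly two cases. In suitable orthonormal bases and up to zero rows and columns, either the subspace consists of all block-diagonal matrices with unstructured or symmetric blocks, or it is cut out of one unstructured block by a single equation. This structure is already forced if the gap vanishes at two consecutive target ranks below the largest rank in the subspace. One such rank $r\ge2$ suffices if the subspace contains a matrix whose $(r-1)$st singular value exceeds the sum of the later ones. The classification extends to convex quadratic and convex analytic penalties.

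As a consequence, for $n\times m$ matrices and $2\le r<\min\{n,m\}$, any two independent linear equations cause a duality gap on an open set of data. So does Hankel structure, under every choice of invertible left and right weights.

**Key words.** Low-rank approximation, duality gap, $r*$-norm, Hankel matrices, matrix completion

## 1. Introduction

Low-rank approximation is tractable because a best approximation can be read off from a singular value decomposition (SVD) (see [8]). In system identification, regression and matrix completion, the approximation must also satisfy constraints, which truncation of the SVD usually violates (see [16]). One then turns to convex relaxations.

Grussler, Rantzer and Giselsson [10] determined the strongest relaxation that leaves the constraints untouched. It is expressed by the $r*$-norm, the matrix version of the $k$-support norm [2], and is closely related to the envelope in [13]. Its solution is globally optimal whenever it has the desired rank, but this is known only after the computation. The cases in which [10] excludes a duality gap beforehand are the unconstrained problem, constraints that the truncated SVD already satisfies, and reduced-rank regression. For Hankel matrices, their experiments certify a zero gap at some ranks only. They also suggest that weighting the norm may help.

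In this work, we determine the affine constraints for which there is no duality gap, whatever the data and the target rank (see Theorem 1). The only assumption is that the constraint set contains a matrix of rank at least three. There are two families. The first consists of block-diagonal spaces, where a truncated SVD solves the problem. The second consists of a single equation on an unstructured block. Every other such constraint has a gap at one of any two consecutive nontrivial ranks.

That the two families have no gap is essentially known. For the second, it follows from Pataki's dimension count [17], as adapted to low-rank spectral sets by Tantipongpipat et al. [20] and by Li and Xie [14]. Those results depend on the number of constraints, and do not say which particular constraints are free of a gap. Guarantees for particular data, such as randomly sampled incoherent matrices, are found in [4]. Our contribution is the converse: no further structure exists, however many equations define it.

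The closest classification results concern rank one. For $r=1$ and a linear subspace, our question is dual to asking when an Arveson-type distance formula [3] holds with constant one. This was studied on complex Hilbert spaces by Davidson and Levene [7]. Its counterpart in the positive semi-definite cone is the theory of rank-one generated cones [1, 5, 11]. We are not aware of an earlier classification for higher target ranks.

The paper is organized as follows. Section 2 recalls the relaxation and the faces of the $r*$-norm ball. The classification is stated in Section 3, and its necessity part is proven in Section 4. Sections 5 to 7 apply it to regression, matrix completion and Hankel matrices. Section 8 discusses what remains open.

## 2. Background

All matrices are real. We write $\langle X,Y\rangle=\operatorname{trace}(X^TY)$, and $\|\cdot\|_F$ for the corresponding norm. The singular values of $X\in\mathbb R^{n\times m}$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, and $\sigma_0(X):=\infty$. The matrix units are $E_{ij}$. The function $\chi_{\mathcal C}$ is $0$ on $\mathcal C$ and $\infty$ elsewhere. The dual norm of
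$$\|X\|_r:=\Big(\sum_{i=1}^r\sigma_i^2(X)\Big)^{1/2}$$
is denoted by $\|\cdot\|_{r*}$. It agrees with $\|\cdot\|_F$ on matrices of rank at most $r$ (see [10, Lemma 1]).

A *block* is a space $\mathcal X\otimes\mathcal Y:=\operatorname{span}\{xy^T:x\in\mathcal X,\ y\in\mathcal Y\}$, where $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are subspaces. Rank-one matrices $x_iy_i^T$ are *independent* if both $(x_i)$ and $(y_i)$ are linearly independent. They form a *frame* if both families are orthonormal.

A subspace is *standard* if, in suitable orthonormal bases of $\mathbb R^n$ and $\mathbb R^m$, it consists of all matrices $\operatorname{diag}(M_1,\dots,M_k)$, possibly padded with zero rows and columns. Here each $M_j$ ranges independently over all matrices of a given size, or over all symmetric matrices of a given size. Every element of a standard subspace has an SVD whose rank-one terms lie in the subspace. Moreover, a standard subspace is closed under the triple product
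$$\{A,B,C\}:=AB^TC+CB^TA. \tag{1}$$

### 2.1. Statements

Let $g:\mathbb R^{n\times m}\to\mathbb R\cup\{\infty\}$ be closed, proper and convex, and let $1\le r\le\min\{n,m\}$ be an integer.

**Problem 1.** Given $N\in\mathbb R^{n\times m}$,
$$\text{minimize}\quad \tfrac12\|N-M\|_F^2+g(M)\quad\text{subject to}\quad\operatorname{rank}(M)\le r .$$

The relaxation of [10] is
$$\min_{M\in\mathbb R^{n\times m}}\Big[\tfrac12\|M\|_{r*}^2-\langle N,M\rangle+\tfrac12\|N\|_F^2+g(M)\Big]. \tag{2}$$
The *duality gap* is the optimal value of Problem 1 minus that of (2). It is nonnegative, and it is infinite if Problem 1 is infeasible. We call $g$ *$r$-exact* if the gap is zero for every $N$.

Following [19], a convex function $h:\mathbb R^{n\times m}\to\mathbb R$ is *faithfully convex* if it is affine on a segment only when it is affine on the whole line through that segment. Examples are $h=0$, convex quadratic functions, convex real-analytic functions and strictly convex functions.

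### 2.2. Tight decompositions

Let $M=\sum_ip_iM_i$ be a convex combination with $p_i>0$ and $\operatorname{rank}(M_i)\le r$. By convexity,
$$\sum_ip_i\|M_i\|_F^2\ge\|M\|_{r*}^2 .$$
The decomposition is *tight* if equality holds. If $\operatorname{rank}(M)\le r$, this means that every $M_i$ equals $M$.

The other case is covered by the next lemma. It restates the description of the faces of the $r*$-norm ball in [10, Proposition 6], and is proven in Subsection A.2.

**Lemma 1.** *Let $M=\sum_i\sigma_iu_iv_i^T$ be an SVD with $\operatorname{rank}(M)>r$, and define $\tau>0$ by $\sum_i\min\{\sigma_i/\tau,1\}=r$. Put*
$$H:=\sum_{\sigma_i>\tau}\sigma_iu_iv_i^T,\qquad t:=r-\operatorname{rank}(H),$$
*and let the columns of $U$ and $V$ be the singular vectors with $0<\sigma_i\le\tau$. Then $t\ge1$, $\|M\|_{r*}^2=\|H\|_F^2+t\tau^2$ and*
$$M\in\mathcal F(M):=\{H+\tau UTV^T:\ 0\preceq T\preceq I,\ \operatorname{trace}(T)=t\}.$$
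*A decomposition of $M$ is tight if and only if each term is $H+\tau UP_iV^T$ for an orthogonal projection $P_i$ of rank $t$.*

In particular, each term has rank exactly $r$ and Frobenius norm $\|M\|_{r*}$.

We call $M$ *$r$-separated* if
$$\sigma_{r-1}(M)>\sum_{i\ge r}\sigma_i(M). \tag{3}$$
This condition is open and invariant under scaling. It holds for all matrices of rank $r-1$, and for those of rank $r$ with $\sigma_{r-1}\ne\sigma_r$. If $M$ is $r$-separated and $\operatorname{rank}(M)>r$, then $\tau=\sum_{i\ge r}\sigma_i$ and $t=1$.

## 3. The classification

**Theorem 1.** *Let $g=h+\chi_{\mathcal C}$, where $\mathcal C\subset\mathbb R^{n\times m}$ is an affine subspace and $h$ is faithfully convex. Let $r\ge2$, and assume that $\mathcal C$ contains a matrix of rank larger than $r$. Then the following are equivalent:*

*i. $g$ is $s$-exact for all $1\le s\le\min\{n,m\}$.*

*ii. $g$ is $(r-1)$-exact and $r$-exact.*

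*iii. $g$ is $r$-exact and $\mathcal C$ contains an $r$-separated matrix.*

*iv. Up to adding an affine function, $g$ has one of the following forms:*

- *(a) $g=\chi_{\mathcal L}$, where $\mathcal L$ is a standard subspace;*
- *(b) $g(M)=\chi_{\mathcal B}(M)+\varphi(\langle A,M\rangle)$, where $\mathcal B$ is a block, $A\in\mathcal B$, and $\varphi:\mathbb R\to\mathbb R\cup\{\infty\}$ is closed, proper and convex.*

For $h=0$, the last condition says that $\mathcal C$ is a standard subspace or an affine hyperplane in a block.

A single target rank does not suffice without the restrictions in iii. The upper triangular $3\times3$ matrices give a $1$-exact constraint, by Arveson's formula [3]. The skew-symmetric matrices give an $r$-exact constraint for every even $r$, because their truncated SVD can then be chosen skew-symmetric. Neither space is of the form (a) or (b).

### 3.1. Geometric interpretation

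We start by removing the data from the question.

**Proposition 1.** *A closed proper convex function $g$ is $r$-exact if and only if every $M\in\operatorname{dom}g$ has a tight decomposition with $\sum_ip_ig(M_i)=g(M)$.*

**Proof.** Let
$$f:=\tfrac12\|\cdot\|_F^2+\chi_{\{\operatorname{rank}\le r\}}+g,\qquad \tilde f:=\tfrac12\|\cdot\|_{r*}^2+g .$$
If $f\equiv\infty$, both conditions fail. Otherwise the two optimal values are $\frac12\|N\|_F^2-f^*(N)$ and $\frac12\|N\|_F^2-\tilde f^*(N)$. Since $\tilde f$ is closed and convex, $g$ is $r$-exact if and only if $f^{**}=\tilde f$.

By Proposition A.1, this says that every $M\in\operatorname{dom}g$ is a convex combination with $\sum_ip_if(M_i)=\tilde f(M)$. Jensen's inequality applies to each of the two summands of $\tilde f$, so this equality holds if and only if it holds for both. ∎

Two consequences are worth noting. First, suppose that $\operatorname{dom}g$ is an affine subspace $\mathcal C$ and that $g$ is not $r$-exact. The gap $\tilde f^*-f^*$ is either identically infinite or a difference of finite convex functions, and it does not change when $N$ is projected onto $\mathcal C$. Hence it is positive on an open set of data that meets $\mathcal C$. For such data, every solution of (2) has rank larger than $r$.

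Second, let $g$ be any $r$-exact function whose domain is an affine subspace $\mathcal C$, or a neighborhood of $0$ in a linear subspace $\mathcal C$. By Proposition 1 and scaling, $\chi_{\mathcal C}$ is $r$-exact too. Thus no finite convex penalty and no norm bound can repair a linear structure that is not exact.

Next we prove sufficiency. Case (b) uses the argument of [14, 17, 20].

**Proposition 2.** *Every proper function of the form (a) or (b), plus an affine function, is $r$-exact for all $r$.*

**Proof.** Affine functions do not affect the condition in Proposition 1. Let $M\in\operatorname{dom}g$ have rank larger than $r$.

In case (a), choose an SVD whose rank-one terms lie in $\mathcal L$. The diagonal matrix $T$ that represents $M$ in $\mathcal F(M)$ is a convex combination of diagonal projections of rank $t$. This gives a tight decomposition within $\mathcal L$.

In case (b), consider the compact convex set
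$$\{Y\in\mathcal F(M):\langle A,Y\rangle=\langle A,M\rangle\}\subset\mathcal B .$$
Take one of its points, and suppose that its matrix $T$ is not a projection. Since $\operatorname{trace}(T)$ is an integer, $T$ has two eigenvalues in $(0,1)$. The symmetric traceless perturbations on the corresponding eigenvectors form a plane, and a nonzero one preserves $\langle A,Y\rangle$. So the point is not extreme. Writing $M$ as a convex combination of extreme points gives the required decomposition. ∎

### 3.2. Exact pairs

A pair $(\mathcal L,\mathcal K)$ of linear subspaces $\mathcal K\subset\mathcal L$ is called *$r$-exact* if every $M\in\mathcal L$ has a tight decomposition with $M_i-M\in\mathcal K$ for all $i$.

The set of matrices that have such a decomposition is closed. Indeed, all terms have Frobenius norm $\|M\|_{r*}$, and $nm+1$ terms suffice by Carathéodory's theorem, so one can pass to convergent subsequences.

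The core of the paper is the following result, which is proven in Section 4.

**Theorem 2.** *Let $r\ge2$ and let $(\mathcal L,\mathcal K)$ be $r$-exact. Assume that $\mathcal L$ contains an $r$-separated matrix and a matrix of rank larger than $r$. Then $\mathcal L=\mathcal K$ is standard, or there is a block $\mathcal B\supset\mathcal L$ in which $\mathcal K$ has codimension one.*

**Proof of Theorem 1.** By Proposition 2, iv implies i, and i clearly implies ii. Assume ii, and apply Proposition 1 at rank $r-1$ to a matrix of rank larger than $r$ in $\mathcal C$. The terms lie in $\mathcal C$ and have rank exactly $r-1$, so they are $r$-separated. This gives iii.

Assume iii. Let $\mathcal L:=\operatorname{span}\mathcal C$, and let $\mathcal K$ be the set of directions parallel to $\mathcal C$ along which $h$ is affine on some line. By Proposition A.2, $\mathcal K$ is a subspace, and there is a matrix $C$ with
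$$h(M+D)=h(M)+\langle C,D\rangle\quad\text{for all }M\text{ and all }D\in\mathcal K. \tag{4}$$

Take the decomposition of $M\in\mathcal C$ from Proposition 1. Equality in Jensen's inequality makes $h$ affine on each segment $[M,M_i]$. By faithful convexity, $M_i-M\in\mathcal K$. The multiples of elements of $\mathcal C$ are dense in $\mathcal L$, so $(\mathcal L,\mathcal K)$ is $r$-exact and Theorem 2 applies.

If $\mathcal L=\mathcal K$ is standard, then $\mathcal C=\mathcal L$, and (4) gives (a). Otherwise $\mathcal K=\{M\in\mathcal B:\langle A,M\rangle=0\}$ for some $A\in\mathcal B$. The function $g-\langle C,\cdot\rangle$ then has its domain in $\mathcal B$ and is invariant under translation by $\mathcal K$, which gives (b). ∎

## 4. Proof of necessity

We first treat square matrices of size $r+1$. There we construct a frame in $\mathcal K$, and then differentiate the exactness condition at the matrices that are diagonal in this frame. The general case is assembled from square blocks.

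Frames and the eigenspace decomposition in Subsection 4.3 are familiar from Jordan triple systems (see [15]), but no result of that theory is needed.

### 4.1. Frames

Let $(\mathcal L,\mathcal K)$ be $r$-exact, and let $M\in\mathcal L$ be $r$-separated of rank $r+1$. Then $U=(u_r,u_{r+1})$ and $V=(v_r,v_{r+1})$ in Lemma 1. Considering $M_i-M$ shows that
$$USV^T\in\mathcal K\quad\text{for some symmetric traceless }S\in\mathbb R^{2\times2}\setminus\{0\}. \tag{5}$$

Exactness also passes to smaller spaces, as is proven in Subsection A.3.

**Lemma 2.** *Let $(\mathcal L,\mathcal K)$ be $r$-exact.*

*i. For every block $\mathcal B$, the pair $(\mathcal L\cap\mathcal B,\mathcal K\cap\mathcal B)$ is $r$-exact.*

*ii. Let $r\ge2$, and let $uv^T\in\mathcal L$ for unit vectors $u,v$. Then*
$$\mathcal L':=(I-uu^T)\mathcal L(I-vv^T),\qquad\mathcal K':=\mathcal K\cap(u^\perp\otimes v^\perp)$$
*form an $(r-1)$-exact pair.*

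**Lemma 3.** *Let $n=m=r+1\ge2$ and let $(\mathcal L,\mathcal K)$ be $r$-exact. If $\mathcal L$ contains an invertible $r$-separated matrix $M$, then $\mathcal K$ contains a frame with $r+1$ elements.*

**Proof.** We first find two elements. Identify the block of the last two singular pairs of $M$ with $\mathbb R^{2\times2}$, so that $M=H+\Sigma$ with $\Sigma=\operatorname{diag}(\sigma_r,\sigma_{r+1})$. After scaling, the matrix $S\in\mathcal K$ from (5) is a reflection.

The quadratic $\det(\Sigma+sS)$ is positive at $s=0$ and has leading coefficient $-1$, so it has a simple root $s_0>0$. The matrix $\Sigma+s_0S$ is positive semi-definite with trace $\tau<\sigma_{r-1}$. For $s$ slightly larger than $s_0$, the matrix $M+sS\in\mathcal L$ is therefore invertible and $r$-separated, and its $2\times2$ part has negative determinant.

Applying (5) to $M+sS$ now gives a rotation $R\in\mathcal K$ in the same block. Since $R^TS$ is a reflection, the matrices
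$$E:=\tfrac12R(I+R^TS),\qquad F:=\tfrac12R(I-R^TS)$$
form a frame, and both lie in $\mathcal K$. This settles $r=1$.

For $r\ge2$ we use induction. Apply Lemma 2 ii to $E$. The resulting pair $(\mathcal L',\mathcal K')$ consists of $r\times r$ matrices and is $(r-1)$-exact. It satisfies $F\in\mathcal K'$ and $H+sF\in\mathcal L'$ for all $s$. Invertible matrices are thus dense in $\mathcal L'$, and it suffices to find an $(r-1)$-separated matrix in $\mathcal L'$. The induction hypothesis then supplies $r$ frame elements, to which $E$ can be added.

If the smallest nonzero singular value $\sigma$ of $H$ is simple, then $H$ is such a matrix. Suppose that it has multiplicity $d\ge2$. For small $s>0$, Lemma 1 applies to $H+sF$ at rank $r-1$, with threshold $\tau'=\sigma+s/d$ and $t=d$. In the coordinates given by its $d+1$ last singular pairs, a tight decomposition along $\mathcal K'$ reads
$$\operatorname{diag}(\sigma I_d,s)=\tau'\sum_ip_i(I-z_iz_i^T),$$
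where the $z_i$ are unit vectors and $z_iz_i^T-z_jz_j^T\in\mathcal K'$.

The leading $d\times d$ part of $\sum_ip_iz_iz_i^T$ is a positive multiple of $I_d$, and so has rank at least two. Hence the leading part of some $Z:=z_iz_i^T-z_jz_j^T$ is nonzero. It has at most one positive and one negative eigenvalue. After changing the sign of $Z$ and adding a multiple of $F$, we may assume that the leading part has exactly one negative eigenvalue $-\lambda$, and that the last diagonal entry of $Z$ is zero.

For small $\epsilon>0$, the symmetric matrix $\operatorname{diag}(\sigma I_d,0)+\epsilon Z$ has one eigenvalue $O(\epsilon^2)$ and one eigenvalue $\sigma-\epsilon\lambda+O(\epsilon^2)$. All others are at least $\sigma-O(\epsilon^2)$. Thus $H+\epsilon Z\in\mathcal L'$ is $(r-1)$-separated. ∎

### 4.2. The square case

Let $n=m=r+1\ge3$, let $(\mathcal L,\mathcal K)$ be $r$-exact, and let $u_1v_1^T,\dots,u_nv_n^T$ be a frame in $\mathcal K$.

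An *edge* $\alpha=(a,b,s)$ consists of an unordered pair of distinct indices and a sign $s=\pm1$. With it we associate the matrix
$$X_\alpha:=u_av_b^T+s\,u_bv_a^T ,$$
which is defined up to sign. These matrices and the frame form an orthogonal basis of $\mathbb R^{n\times n}$. We write $Y_\alpha$ for the orthogonal projection of $Y$ onto $\mathbb RX_\alpha$. Two edges are *adjacent* if they share exactly one index. Replacing $v_a$ by $-v_a$ reverses the signs of all edges at $a$.

A set $\Phi$ of edges is *closed* if
$$(a,b,s),\,(b,c,s')\in\Phi,\ a\ne c\quad\Longrightarrow\quad(a,c,ss')\in\Phi. \tag{6}$$
(Edges correspond to the roots of type $D_n$, and closed sets to root subsystems.)

If $\Phi$ is closed, then the frame and $\{X_\alpha:\alpha\in\Phi\}$ span a standard subspace. To see this, note that being equal or joined by an edge of $\Phi$ is an equivalence relation. Within a class, fix $a$ and change signs so that $(a,b,1)\in\Phi$ for all $b\neq a$. By (6), all positive edges of the class lie in $\Phi$, and either all or none of its negative edges do. The class thus contributes an unstructured or a symmetric block.

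**Lemma 4.** *Let $\alpha$ and $\beta$ be adjacent edges and $X_\alpha\notin\mathcal K$. Then $Y_\beta\in\mathcal K+\mathbb RX_\alpha$ for all $Y\in\mathcal L$.*

**Proof.** After a sign change, $\alpha=(a,b,1)$. Let $D=\sum_cd_cu_cv_c^T$, where the $d_c$ are distinct and positive, and $d_a+d_b<d_c$ for $c\notin\{a,b\}$. For small $\epsilon$, the matrix $D+\epsilon Y\in\mathcal L$ is invertible and $r$-separated. Its singular vectors $u_c(\epsilon),v_c(\epsilon)$ depend smoothly on $\epsilon$. By (5), the two matrices
$$u_a(\epsilon)v_a(\epsilon)^T-u_b(\epsilon)v_b(\epsilon)^T,\qquad u_a(\epsilon)v_b(\epsilon)^T+u_b(\epsilon)v_a(\epsilon)^T$$
are linearly dependent modulo $\mathcal K$. At $\epsilon=0$, the first lies in $\mathcal K$ and the second is $X_\alpha\notin\mathcal K$. Hence the derivative of the first at $\epsilon=0$ lies in $\mathcal K+\mathbb RX_\alpha$.

The matrix $\begin{pmatrix}0&D\\D^T&0\end{pmatrix}$ has eigenvectors $(u_c,sv_c)/\sqrt2$ with eigenvalues $sd_c$. First-order perturbation of these eigenvectors gives
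$$\frac{d}{d\epsilon}\,u_a(\epsilon)v_a(\epsilon)^T\Big|_{\epsilon=0}=\sum_{c\ne a}\ \sum_{s=\pm1}\frac{Y_{(a,c,s)}}{d_a-sd_c}.$$
Subtract the same formula for $b$. The terms of the edge $(a,b,-1)$ cancel, and those of $\alpha$ lie in $\mathbb RX_\alpha$. Therefore
$$\sum_{c\ne a,b}\ \sum_{s=\pm1}\left(\frac{Y_{(a,c,s)}}{d_a-sd_c}-\frac{Y_{(b,c,s)}}{d_b-sd_c}\right)\in\mathcal K+\mathbb RX_\alpha .$$
This holds on an open set of vectors $d$. The denominators are pairwise non-proportional linear forms, so their reciprocals are linearly independent functions on that set. Thus every numerator lies in $\mathcal K+\mathbb RX_\alpha$. ∎

**Proposition 3.** *Let $n=m=r+1\ge3$, let $(\mathcal L,\mathcal K)$ be $r$-exact, and let $\mathcal L$ contain an invertible $r$-separated matrix. Then $\mathcal L=\mathcal K$ is standard, or $\mathcal K$ has codimension one.*

**Proof.** By Lemma 3, $\mathcal K$ contains frames with $n$ elements. Choose one for which
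$$\Phi:=\{\alpha:X_\alpha\in\mathcal K\}$$
has the fewest elements, and let $\Psi$ be the set of the remaining edges.

*The set $\Phi$ is closed.* Let $(a,b,s),(b,c,s')\in\Phi$ with $a\ne c$. After a sign change at $a$, we have $s=1$. Rotate both $(u_a,u_b)$ and $(v_a,v_b)$ by an angle $\theta$. The new frame lies in $\mathcal K$, because $\mathcal K$ contains $u_av_a^T$, $u_bv_b^T$ and $X_{(a,b,1)}$. For small $\theta$, its edge set is contained in $\Phi$ by continuity, and so equals $\Phi$ by minimality. The new matrix of the edge $(b,c,s')$ is
$$\cos\theta\,X_{(b,c,s')}\pm\sin\theta\,X_{(a,c,s')} .$$
It lies in $\mathcal K$, so $(a,c,s')\in\Phi$.

*The set $\Psi$ is connected under adjacency.* Let $\beta=(a,b,s)$ and $\gamma$ be distinct, non-adjacent edges of $\Psi$. They have either the same indices or no common index. Choose $c\notin\{a,b\}$, taking an index of $\gamma$ in the second case. Both $(a,c,s)$ and $(c,b,1)$ are adjacent to $\beta$ and to $\gamma$. By (6), they cannot both lie in $\Phi$.

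Suppose now that $Y_\beta=0$ for all $Y\in\mathcal L$ and $\beta\in\Psi$. Then $\mathcal L$ lies in the span of the frame and $\{X_\alpha:\alpha\in\Phi\}$, which lies in $\mathcal K$. So $\mathcal L=\mathcal K$ is standard.

Otherwise, $Y_\beta\ne0$ for some $Y\in\mathcal L$ and $\beta\in\Psi$. For every adjacent $\alpha\in\Psi$, Lemma 4 gives $X_\beta-\kappa X_\alpha\in\mathcal K$ for some scalar $\kappa$, and $\kappa\ne0$ since $\beta\in\Psi$. This is an element of $\mathcal L$ with a nonzero $\alpha$-component, so the argument can be repeated from $\alpha$. By connectedness, all $X_\alpha$ with $\alpha\in\Psi$ are proportional modulo $\mathcal K$. Hence $\mathcal K$ has codimension one. ∎

### 4.3. The general case

**Proof of Theorem 2.** Call a block $\mathcal B$ of size $(r+1)\times(r+1)$ *good* if $\mathcal L\cap\mathcal B$ contains an $r$-separated matrix of rank $r+1$. By Lemma 2 i, both Lemma 3 and Proposition 3 apply within each good block. Any $r+1$ independent rank-one matrices in $\mathcal L$ determine a good block: add a small multiple of the last two to the sum of the others.

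We claim that the spaces $\mathcal L\cap\mathcal B$, with $\mathcal B$ good, span $\mathcal L$. The $r$-separated matrices of rank larger than $r$ form a nonempty open subset of $\mathcal L$, and so span it. Each of them is a convex combination of matrices
$$M_i=H+\tau Uz_iz_i^TV^T\in\mathcal L,$$
which are not all equal. If $M_j\ne M_i$, then $(M_i+M_j)/2$ is $r$-separated of rank $r+1$. Its column and row spaces define a good block containing $M_i$, which proves the claim.

By Proposition 3, each of these spaces $\mathcal L\cap\mathcal B$ is standard or a hyperplane in $\mathcal B$. Propositions 1 and 2 with $r=1$ show that such spaces are spanned by rank-one matrices. Hence so is $\mathcal L$.

*Case 1: $\mathcal K$ meets some good block in codimension one.*

Let $\pi$ be the quotient map modulo $\mathcal K$. It maps this block onto a line $\ell$. Enlarge the block to a maximal block $\mathcal X\otimes\mathcal Y$ with $\pi(\mathcal X\otimes\mathcal Y)=\ell$. Within it, $\mathcal K$ is the orthogonal complement of some $A\ne0$. It suffices to show that every rank-one matrix $xy^T\in\mathcal L$ lies in $\mathcal X\otimes\mathcal Y$.

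Consider $r$-dimensional subspaces $\mathcal X'\subset\mathcal X$ and $\mathcal Y'\subset\mathcal Y$ such that $x\notin\mathcal X'$, $y\notin\mathcal Y'$, and the $r$ singular values of the compression $A'$ of $A$ to $\mathcal X'\otimes\mathcal Y'$ are not all equal. Each requirement fails only on a proper algebraic subset of the product of the two Grassmannians. Indeed, $\mathcal X$ and $\mathcal Y$ have dimension at least $r+1$, and the left singular vectors $1,\dots,r$ of $A$ together with the right singular vectors $1,\dots,r-1,r+1$ give a nonzero singular compression. Such pairs $(\mathcal X',\mathcal Y')$ are therefore dense.

Fix one, and choose orthonormal bases with $A'=\operatorname{diag}(a_1,\dots,a_r)$ and $a_1>a_r\ge0$. The hyperplane $\mathcal K\cap(\mathcal X'\otimes\mathcal Y')$ contains the independent matrices $E_{12},\dots,E_{r-1,r},E_{r1}$. Hence
$$\mathcal B':=(\mathcal X'+\mathbb Rx)\otimes(\mathcal Y'+\mathbb Ry)$$
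is good.

This hyperplane is not closed under $M\mapsto MM^TM$. To see this, take $M=a_rE_{11}-a_1E_{rr}$ if $a_r>0$, and $M=E_{1r}+E_{r1}+E_{rr}$ if $a_r=0$. So $\mathcal K\cap\mathcal B'$ is not standard, and Proposition 3 shows that $\pi(\mathcal B')$ is a line. It contains $\pi(\mathcal X'\otimes\mathcal Y')=\ell$, and therefore equals $\ell$.

Varying $\mathcal X'$ and $\mathcal Y'$ gives $\pi((\mathcal X+\mathbb Rx)\otimes(\mathcal Y+\mathbb Ry))=\ell$. By maximality, $x\in\mathcal X$ and $y\in\mathcal Y$.

*Case 2: $\mathcal K\cap\mathcal B=\mathcal L\cap\mathcal B$ is standard for every good block.*

Then $\mathcal K=\mathcal L$. Let $\rho\ge r+1$ be the largest rank in $\mathcal L$.

*Step 1: a frame with $\rho$ elements.* Since $\mathcal L$ is spanned by rank-one matrices, the Cauchy–Binet formula provides $\rho$ independent ones. Among such families $x_iy_i^T$ with unit vectors $x_i,y_i$, choose one that maximizes the product of the two Gram determinants.

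Any $r+1$ members determine a good block, and by Lemma 3 they can be replaced by a frame in that block. This divides the product by the two Gram determinants of the replaced members. By maximality and Hadamard's inequality, these members already form a frame. Hence the whole family is a frame.

*Step 2: splitting along a frame.* Take any frame with $\rho$ elements in $\mathcal L$, and choose orthonormal bases in which it is $E_{11},\dots,E_{\rho\rho}$. We show that $\mathcal L$ is invariant under the maps
$$\delta_a(M):=\{E_{aa},E_{aa},M\},\qquad a\le\rho .$$
It suffices to treat $M=xy^T\in\mathcal L$. If $x$ or $y$ is a multiple of the $a$th basis vector, then $\delta_a(M)=M+x_ay_aE_{aa}\in\mathcal L$.

Otherwise, let $c$ and $c'$ be the largest indices different from $a$ with $x_c\ne0$ and $y_{c'}\ne0$. If $\rho=r+1$ and $c,c'\le\rho$, then $M$ lies in the good block of the frame. If not, there is an $r$-element set $J\subset\{1,\dots,\rho\}\setminus\{c,c'\}$ that contains $a$. Then $M$ and the $E_{bb}$, $b\in J$, are independent. Either way, $M$ and $E_{aa}$ lie in a common good block, so $\delta_a(M)\in\mathcal L$ by (1).

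The maps $\delta_a$ are diagonal in the basis of matrix units. Thus $\mathcal L$ is the direct sum of its intersections with their joint eigenspaces. For distinct $a,b\le\rho$, these eigenspaces are
$$\mathbb RE_{aa},\qquad\operatorname{span}\{E_{ab},E_{ba}\},\qquad\operatorname{span}\{E_{aj},E_{ia}:i,j>\rho\},\qquad\operatorname{span}\{E_{ij}:i,j>\rho\}.$$

Since $\rho$ is the largest rank, the last intersection is zero. For the same reason, the third contains no matrix of rank two, so it lies entirely in row $a$ or entirely in column $a$.

Denote the second intersection by $\mathcal L_{ab}$. Any three frame elements lie in a good block, so (1) is available. Using $\{E,M,E\}$ with $E=E_{aa}+E_{bb}$, we see that $\mathcal L_{ab}$ is invariant under transposition, that is, under exchanging $E_{ab}$ and $E_{ba}$. It is therefore spanned by matrices $X_{(a,b,s)}$. For distinct $a,b,c$ we have
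$$\{E_{ab}+sE_{ba},\ E_{bb},\ E_{bc}+s'E_{cb}\}=E_{ac}+ss'E_{ca},$$
so the corresponding set of edges is closed. By Subsection 4.2, the leading $\rho\times\rho$ part of $\mathcal L$ is standard, with one block for each class of indices.

*Step 3: the remaining rows and columns.* Let $\mathcal Y_a$ be the space of vectors $y$, supported on the indices larger than $\rho$, with $e_ay^T\in\mathcal L$. For a unit vector $y\in\mathcal Y_a$, replacing $E_{aa}$ by $e_ay^T$ gives a new frame, to which Step 2 applies. Its eigenspace for the pair $a,b$ is $\operatorname{span}\{E_{ab},e_by^T\}$, and transposition exchanges these two matrices.

Suppose that $E_{ab}+sE_{ba}\in\mathcal L$. Its two summands lie in different eigenspaces of the new frame, so both lie in $\mathcal L$. By transposition, $e_by^T\in\mathcal L$. Thus $\mathcal Y_a$ is constant on each class, and it is nonzero only if the block of that class is unstructured.

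Next suppose that some $y'\in\mathcal Y_b$, $b\ne a$, is not orthogonal to $y$. Splitting $e_by'^T$ along the new frame gives $e_by^T\in\mathcal L$, and hence $E_{ab}\in\mathcal L$. So the spaces $\mathcal Y_a$ of different classes are orthogonal.

The same holds for the additional rows, and by Step 2 no class has both additional rows and additional columns. Each class therefore contributes one symmetric or one rectangular unstructured block, and different classes use orthogonal row and column spaces. Hence $\mathcal L$ is standard. ∎

## 5. Linear equations and reduced-rank regression

By Proposition 2, one linear equation never causes a duality gap. Two equations always do, however they are chosen.

**Corollary 1.** *Let $2\le r<\min\{n,m\}$, and let $\mathcal C\subset\mathbb R^{n\times m}$ be an affine subspace of codimension two. Then $\chi_{\mathcal C}$ is not $r$-exact.*

**Proof.** Let $\mathcal K$ be the direction space of $\mathcal C$. A linear space of matrices of rank at most $r$ has dimension at most $r\max\{n,m\}\le nm-3$ (see [9]). So $\mathcal K$ contains a matrix of rank larger than $r$.

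It also contains a frame with $r-1$ elements. Indeed, the block orthogonal to at most $r-2$ frame elements has at least three columns, so a single row of it meets $\mathcal K$ nontrivially. Adding large multiples of these matrices to a point of $\mathcal C$ shows that $\mathcal C$ contains an $r$-separated matrix and a matrix of rank larger than $r$.

If $\chi_{\mathcal C}$ were $r$-exact, then $\mathcal K$ would be standard or a hyperplane in a block, by Theorem 1. A proper block has codimension at least three. A standard space with several blocks has codimension at least $n+m-2\ge4$, and the symmetric matrices have codimension $n(n-1)/2\ge3$. So codimension two does not occur. ∎

In reduced-rank regression, one minimizes $\|Y-CX\|_F$ over $C\in\mathbb R^{n\times m}$ with $\operatorname{rank}(C)\le r$, where $X$ has full row rank. The matrices $CX$ form a block, which accounts for the zero gap in [10, Section 8]. The gap remains zero under one linear restriction on $C$. Under two independent restrictions and for $2\le r<\min\{n,m\}$, it is positive for an open set of responses $Y$.

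## 6. Matrix completion

Let $\mathcal C=\{M:m_{ij}=z_{ij},\ (i,j)\in\mathcal I\}$, and call the positions outside $\mathcal I$ *free*. A *rectangle* is a product of a set of rows and a set of columns.

**Corollary 2.** *Let $r\ge2$, and assume that there are $r+1$ free positions in distinct rows and columns. Then $\chi_{\mathcal C}$ is $r$-exact if and only if one of the following holds:*

*i. The free positions form rectangles that share no row or column, and all prescribed entries are zero.*

*ii. The free positions form a rectangle with one position removed, and all entries outside this rectangle are prescribed to be zero.*

**Proof.** Sufficiency follows from Proposition 2. For necessity, place large entries in $r-1$ or in all $r+1$ of the given positions. This shows that Theorem 1 applies.

If $\mathcal C$ is standard, it is linear and closed under (1). So whenever three corners of a $2\times2$ rectangle are free, so is the fourth, which gives i. Otherwise $\mathcal C$ is a hyperplane in a block of size at least $3\times3$. This is the smallest block containing the free matrix units, so it is a coordinate rectangle, which gives ii. ∎

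Similarly, for $2\le r<\min\{n,m\}$, the penalty $\sum_{(i,j)\in\mathcal I}w_{ij}(m_{ij}-z_{ij})^2$ with positive weights is $r$-exact if and only if $\operatorname{card}(\mathcal I)\le1$.

These statements concern all $N$. They do not exclude recovery for $N=0$ and favorable entries, as in [4] and [10, Section 6].

## 7. Hankel matrices

Let $\mathcal H\subset\mathbb R^{n\times m}$ be the space of Hankel matrices. For invertible $W_1$ and $W_2$, minimizing $\|W_1(N-M)W_2\|_F$ over $M\in\mathcal H$ of rank at most $r$ is an instance of Problem 1, with constraint set $\mathcal C=W_1\mathcal HW_2$. Weights of this kind are proposed in [10, Section 3] as a way to close a gap. No fixed choice does so for all data.

**Corollary 3.** *Let $2\le r<\min\{n,m\}$, and let $W_1,W_2$ be invertible. Then the weighted Hankel problem has a positive duality gap for all $N$ in a nonempty open subset of $\mathcal H$.*

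**Proof.** The space $\mathcal C$ contains matrices of every rank up to $\min\{n,m\}$, so Theorem 1 applies. It lies in no proper block and has dimension $n+m-1<nm-1$. Hence it is not a hyperplane in a block.

The column space of a rank-one Hankel matrix is spanned by a moment vector $(s^{n-1},s^{n-2}t,\dots,t^{n-1})^T$, and it determines the matrix up to scaling. Since $n\ge3$, any three pairwise non-proportional rank-one matrices in $\mathcal C$ have independent column spaces. If $\mathcal C$ were standard, all its blocks would therefore be $1\times1$, and its dimension would be at most $\min\{n,m\}$. This is false.

Thus $\chi_{\mathcal C}$ is not $r$-exact, and the first remark after Proposition 1 provides the open set. ∎

Reversing the order of the rows gives the same result for Toeplitz matrices.

## 8. Discussion and future developments

For affine constraints that admit a matrix of rank at least three, the $r*$-approach is exact for all data and all ranks only in two situations: a blockwise SVD solves the problem, or a single scalar constraint acts on one block. For every other such structure, a guarantee that covers two consecutive nontrivial ranks has to restrict the data.

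Since (2) uses the convex envelope, the same limitation applies to every relaxation that replaces the cost and the rank constraint by a convex minorant and keeps $g$. It does not apply to lifted relaxations such as [6].

Three questions are not settled here. First, we do not classify constraints that are exact only at isolated ranks. By Theorem 1, a nontrivial rank of this kind is either $r=1$, or one at which every feasible matrix of rank at most $r$ has $\sigma_{r-1}=\sigma_r$. Complex, quaternionic and skew-symmetric structures lead to the second situation. Second, inequality constraints such as element-wise non-negativity are covered by Proposition 1, but not by the classification. Third, our proof gives no lower bound on the size of the gap.

## Appendix A

### A.1. Convex optimization

The following two facts are used. For the first, see [12, Section X.1.5], and for the second, see [18, Section 8].

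**Proposition A.1.** *Let $f:\mathbb R^k\to\mathbb R\cup\{\infty\}$ be proper and lower semi-continuous, with $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then the conjugate $f^*$ is finite, and $f^{**}(x)$ is the infimum of $\sum_ip_if(x_i)$ over all finite convex combinations $x=\sum_ip_ix_i$. The infimum is attained whenever it is finite.*

**Proposition A.2.** *Let $h:\mathbb R^k\to\mathbb R$ be convex. The vectors $d$ for which $s\mapsto h(x+sd)$ is affine for some $x$ form a subspace. On this subspace, $h(x+d)-h(x)$ is linear in $d$ and independent of $x$.*

### A.2. Proof of Lemma 1

The function $\tau\mapsto\sum_i\min\{\sigma_i/\tau,1\}$ equals $\operatorname{rank}(M)>r$ for small $\tau$, and then decreases strictly to zero. So $\tau$ is well defined. The singular values in $(0,\tau]$ sum to $t\tau$, and there are more than $t$ of them. Hence $t\ge1$ and $M\in\mathcal F(M)$.

Put $G:=H+\tau UV^T$ and $\gamma:=\|H\|_F^2+t\tau^2$. Then $\|G\|_r^2=\langle G,M\rangle=\gamma$, so $\|M\|_{r*}^2\ge\gamma$. Every admissible $T$ is a convex combination of projections of rank $t$. Thus $M$ is a convex combination of rank-$r$ matrices of norm $\sqrt\gamma$, and $\|M\|_{r*}^2=\gamma$.

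For $\operatorname{rank}(Y)\le r$, the Eckart–Young theorem gives $\|G-Y\|_F^2\ge\|G\|_F^2-\gamma$, that is,
$$\|Y\|_F^2\ge2\langle G,Y\rangle-\gamma .$$
Equality holds exactly for the truncated SVDs of $G$, which are the matrices $H+\tau UPV^T$ with $P$ an orthogonal projection of rank $t$. Averaging this inequality over $Y=M_i$ proves the last claim. ∎

### A.3. Proof of Lemma 2

By Lemma 1, the column and row spaces of the terms of a tight decomposition lie in those of $M$. This gives i.

For ii, let $X\in\mathcal L$ and $X':=(I-uu^T)X(I-vv^T)$. We may assume that $\operatorname{rank}(X')>r-1$. Let $\sigma_1u_1v_1^T$ be the leading singular term of $M:=\lambda uv^T+X\in\mathcal L$. As $\lambda\to\infty$, we have $u_1=u+O(1/\lambda)$ and $v_1=v+O(1/\lambda)$. Therefore
$$R:=M-\sigma_1u_1v_1^T=(I-u_1u_1^T)M(I-v_1v_1^T)\ \longrightarrow\ X' .$$
In particular, $\operatorname{rank}(M)>r$ for large $\lambda$. Since $r\ge2$, the threshold of $M$ satisfies $\tau\le\sum_{i\ge2}\sigma_i(M)$, which stays bounded. So $\sigma_1>\tau$ for large $\lambda$, and $\tau$ is also the threshold of $R$ at rank $r-1$.

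Subtract $\sigma_1u_1v_1^T$ from each term of a tight decomposition of $M$ along $\mathcal K$. By Lemma 1, this gives a tight decomposition $R=\sum_ip_iR_i$ at rank $r-1$, with $R_i-R\in\mathcal K$ and $R_i\in u_1^\perp\otimes v_1^\perp$. Passing to a limit as in Subsection 3.2 gives a tight decomposition of $X'$ whose differences lie in $\mathcal K'$. ∎
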